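# Smoothing with one-sided control of all Morse indices in semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $M$ be the nonempty compact feasible set of a semi-infinite problem with $C^2$ data, and let the extended Mangasarian–Fromovitz constraint qualification hold on $M$. We approximate $M$ from inside by homeomorphic sets $M^\varepsilon$, each given by one smooth regular inequality which does not depend on the objective. For every $C^2$ objective and small $\varepsilon$, each Karush–Kuhn–Tucker point of index $k$ on $M^\varepsilon$ is close to one of index at most $k$ on $M$, for a slightly perturbed objective. No nondegeneracy is assumed, and mollification does not have this property. Nondegenerate points persist with their Morse index. The proof rests on an approximation theorem: on a compact set, every function with Lipschitz gradient has smooth approximations whose Hessian at each point is bounded above, up to a small error, by a single nearby Hessian of the function. As a consequence, weakly convex supersolutions of degenerate elliptic Hessian inequalities can be smoothed on compact sets, even if the inequality is nonconvex. A simultaneous lower bound on the Hessian fails in dimension five.

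**Keywords** Semi-infinite optimization · Smoothing · Morse index · Degenerate stationary point · Richberg approximation

**AMS Subject Classification** 90C34 · 90C31 · 57R12 · 35J70

## 1 Introduction

The subject of this article is the semi-infinite problem

$$SIP:\quad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,y)\ge 0\ \text{ for all } y\in Y .$$

Here $f$ and $g$ are real-valued $C^2$ functions, and $Y\subset\mathbb R^m$ is nonempty, compact, and given by finitely many $C^2$ inequalities. A survey of such problems is [8]. With $G(x)=\min_{y\in Y}g(x,y)$, the feasible set is

$$M=\{x\in\mathbb R^n\mid G(x)\ge0\}.$$

Jongen and Stein [11,12] replace $G$ by its mollification. For compact $M$, and under a constraint qualification, they obtain a smooth set homeomorphic with $M$. If all Karush–Kuhn–Tucker (KKT) points of $SIP$ are nondegenerate, they also obtain a bijection between the KKT points of the two problems which preserves Morse indices. For finitely many constraints, the logarithmic barrier gives similar results [9].

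These results leave open what a smoothing does near degenerate KKT points. Such points cannot be avoided in general when the objective runs through a family. Mollification behaves badly there. It can create a nondegenerate local minimizer in a region where neither $f$ nor any $C^2$-close objective has a local minimizer on $M$ (Example 2.3).

In Sect. 3 we construct a smoothing which excludes this defect for every index and every objective at once. We assume only that $M$ is nonempty and compact and satisfies the constraint qualification. For small $\varepsilon$, each KKT point of index $k$ on the smoothed set is close to a KKT point of index at most $k$ of a nearby objective on $M$. The correspondence at nondegenerate points is retained. The approximation is also an inner one, so that the flows behind the min–max digraph stay feasible (Sect. 4). The control is one-sided: near degenerate points we do not exclude additional KKT points of higher index. We make no claim about computational cost.

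The difficulty is that the matrices with at least $k$ negative eigenvalues form a nonconvex set for $0<k<n$. We indicate why the familiar smoothing tools do not overcome this.

First, mollification averages derivatives. It is therefore consistent with convexified notions of gradients and Hessians (see [5,16]). An average of indefinite matrices, however, may be positive definite.

Second, Richberg's method [17] glues local approximations by a regularized maximum. Harvey, Lawson and Pliś [7] develop it for convex Hessian conditions. For nonconvex conditions, Diederich and Fornæss [3] show that even a maximum of finitely many smooth subsolutions need not be approximable by smooth subsolutions. The nonconvex case treated in [7, Sect. 5] prescribes the sign of one eigenvalue.

Third, for uniformly elliptic inequalities, an error on a set of small measure can be removed by adding a solution of an extremal equation [2]. Such a correction gains curvature in one direction at each point. A condition on the Morse index involves several directions.

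Our main tool, Theorem 3.6, handles all one-sided Hessian conditions for functions with Lipschitz gradient. Its proof uses a correction of the third kind for one direction and induction on the dimension for the others. The pieces are joined by a partition of unity whose transition zone can be made strongly concave in all directions at small cost. Two further ideas are borrowed: successively faster oscillations, as in proofs of $h$-principles [4], and the mass transport proof of the isoperimetric inequality [19].

## 2 Preliminaries

We write $A\preceq A'$ if $A'-A$ is positive semidefinite. Open Euclidean balls are denoted by $B(x,r)$, and $\|v\|_{1,K}=\max_K(|v|+\|\nabla v\|)$. Smooth means $C^\infty$.

### 2.1 Normals, distance and stationarity

For $x\in M$ put $Y_0(x)=\{y\in Y\mid g(x,y)=0\}$. Let $N(x)$ be the cone of all finite sums

$$\nu=-\sum_i\lambda_i\nabla_xg(x,y^i),\qquad \lambda_i\ge0,\quad y^i\in Y_0(x),\tag{2.1}$$

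including $0$. The point $x$ is a *KKT point* of $f$ on $M$ if $-\nabla f(x)\in N(x)$.

The *Extended Mangasarian–Fromovitz Constraint Qualification (EMFCQ)* holds at $x$ if some vector $\xi$ satisfies $\nabla_xg(x,y)^\top\xi>0$ for all $y\in Y_0(x)$. If it holds on $M$, then $\partial M=G^{-1}(0)$ and all local minimizers are KKT points [11, Sect. 2.1].

Let $d$ be the distance from $M$. The next lemma collects standard facts (cf. [6,13]).

**Lemma 2.1** *Let $M$ be nonempty and compact, and let EMFCQ hold on $M$.*

*(a) There is a smooth vector field $X$ with compact support such that $\nabla_xg(x,y)^\top X(x)\ge1$ and $\nu^\top X(x)\le-2\|\nu\|$ for all $x\in M$, $y\in Y_0(x)$, $\nu\in N(x)$.*

*(b) The graph of $N$ is closed, and there is $r_0>0$ with*

$$\nu^\top(x'-x)\le\frac{\|\nu\|}{2r_0}\|x'-x\|^2\qquad\text{for all } x,x'\in M,\ \nu\in N(x).\tag{2.2}$$

*(c) On $\{d<r_0/2\}$ the nearest point $\pi(z)\in M$ is unique, and $\pi$ is $2$-Lipschitz. For $0<d(z)<r_0/2$ we have $\nabla d(z)=(z-\pi(z))/d(z)\in N(\pi(z))$, and $\nabla d$ is Lipschitz near $z$ with constant $O(1/d(z))$. Moreover, $\pi(x+t\nu)=x$ for unit vectors $\nu\in N(x)$ and $0\le t<r_0/2$.*

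*Proof* A partition of unity joins the vectors from EMFCQ to a field $X$. By compactness, a multiple of $X$ satisfies the first inequality in (a). Then $\sum_i\lambda_i\le-\nu^\top X(x)$ in (2.1). Hence $\sum_i\lambda_i$ and $\|\nu\|$ are uniformly comparable, and a further scaling of $X$ gives (a).

This bound on the multipliers and Carathéodory's theorem show that the graph of $N$ is closed. The bound also gives (2.2), since

$$0\le g(x',y^i)\le\nabla_xg(x,y^i)^\top(x'-x)+C\|x'-x\|^2 .$$

If $x$ is a nearest point to $z$, then $z-x\in N(x)$ by the KKT condition. Adding (2.2) for two such pairs with $d(z),d(z')<r_0/2$ yields $\|x-x'\|\le2\|z-z'\|$. The formula for $\nabla d$ holds where the nearest point is unique [6, Theorem 4.8], and it implies the Lipschitz estimate. The last assertion follows from (2.2). □

### 2.2 The Reduction Ansatz and the Morse index

The *Reduction Ansatz* at $\bar x\in\partial M$ requires all global minimizers of $g(\bar x,\cdot)$ on $Y$ to be nondegenerate. We need only the following consequence [11, Sect. 2.2]. Near $\bar x$, the set $M$ is given by finitely many $C^2$ inequalities $G_i\ge0$, $i\in J$, all active at $\bar x$, and $N(x)$ is generated by the vectors $-\nabla G_i(x)$ with $G_i(x)=0$.

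A KKT point $\bar x\in\partial M$ is *nondegenerate* if the Reduction Ansatz holds and

- the gradients $\nabla G_i(\bar x)$, $i\in J$, are linearly independent,
- the multipliers in $\nabla f(\bar x)=\sum_i\bar\mu_i\nabla G_i(\bar x)$ are positive,
- the restriction of $D^2f(\bar x)-\sum_i\bar\mu_iD^2G_i(\bar x)$ to the tangent space $\bigcap_i\nabla G_i(\bar x)^\perp$ is nonsingular.

Its *Morse index* is the number of negative eigenvalues of this restriction. At interior points the same definition is used with $J=\emptyset$, and the Reduction Ansatz is not required.

We extend the index to all KKT points.

**Definition 2.2** The *index* $\operatorname{ind}(f,M,x)$ of a KKT point $x$ is the least rank of a matrix $Q\succeq0$ such that $x$ is a local minimizer on $M$ of

$$x'\mapsto f(x')+\tfrac12(x'-x)^\top Q(x'-x).$$

By (2.2), a large multiple of $I$ is admissible for $Q$. The index vanishes exactly at local minimizers.

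Suppose that a symmetric matrix $H$ is positive definite on a subspace $W$ of codimension $k$ in a space $T$. Then $H+Q$ is positive definite on $T$ for some $Q\succeq0$ of rank $k$, namely a large multiple of the orthogonal projection onto $T\cap W^\perp$. By this observation and the second order optimality conditions, the index of a nondegenerate KKT point equals its Morse index.

### 2.3 Mollifiers

Let $\eta_\varepsilon$ be the standard mollifier. It is smooth, nonnegative and rotation invariant, has integral one, and vanishes outside $B(0,\varepsilon)$. The smoothed set in [11] is $\{\eta_\varepsilon*G\ge0\}$.

**Example 2.3** Put $u(x_1,x_2)=\max\{x_1^2-2x_2^2,\ x_2^2-2x_1^2\}$, $f(x)=x_3$, and

$$M=\{x\in\mathbb R^3\mid u(x_1,x_2)\le x_3\le2,\ |x_1|\le1,\ |x_2|\le1\}.$$

This set has seven smooth constraints. At each of its points EMFCQ holds with one of the vectors $(-x_1,-x_2,\pm10)$.

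Through every point of the plane passes a segment on which $u$ is quadratic, with second derivative at most $-1$ in arc length. On the diagonals take the diagonal itself, and elsewhere a suitable coordinate direction. Near $0$, every objective which is $C^2$-close to $f$ is strictly concave along the corresponding curves in $\partial M$, and its gradient does not vanish. So none of these objectives has a local minimizer on $M$ in a fixed neighborhood of $0$.

Near $0$ we have $\eta_\varepsilon*G=x_3-u^\varepsilon$, where $u^\varepsilon$ is the convolution of $u$ with a rotation invariant kernel. In polar coordinates $u=\rho^2(3|\cos2\vartheta|-1)/2$, and the angular mean is $(3/\pi-1/2)\rho^2$. Thus $\Delta u^\varepsilon(0)=12/\pi-2$. Invariance under quarter turns gives

$$\nabla u^\varepsilon(0)=0,\qquad D^2u^\varepsilon(0)=(6/\pi-1)I .$$

Hence $(0,0,u^\varepsilon(0))$ is a nondegenerate local minimizer of the mollified problem for all small $\varepsilon$.

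## 3 The smoothing construction

### 3.1 Main results

All statements about $SIP$ in this section are made under two assumptions.

**Assumption 3.1** $M$ is nonempty and compact.

**Assumption 3.2** Every point of $M$ satisfies EMFCQ.

For small $\varepsilon>0$ we construct functions $G^\varepsilon\in C^\infty(\mathbb R^n,\mathbb R)$, independent of the objective, such that the sets

$$M^\varepsilon=\{x\in\mathbb R^n\mid G^\varepsilon(x)\ge0\}$$

satisfy the following three theorems. A *$\delta$-perturbation* is a polynomial of degree at most two whose coefficients have modulus at most $\delta$.

**Theorem 3.3** *For small $\varepsilon$, the gradient of $G^\varepsilon$ does not vanish on the zero set of $G^\varepsilon$. The set $M^\varepsilon$ lies in the interior of $M$, is homeomorphic with $M$, and has Hausdorff distance $O(\varepsilon)$ from $M$.*

**Theorem 3.4** *Let $f\in C^2(\mathbb R^n,\mathbb R)$ and $\delta>0$. There is $\bar\varepsilon>0$ with the following property. For every $\varepsilon<\bar\varepsilon$ and every KKT point $x^\varepsilon$ of $f$ on $M^\varepsilon$, there are a $\delta$-perturbation $p$ and a KKT point $x$ of $f+p$ on $M$ with*

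$$\|x-x^\varepsilon\|\le\delta,\qquad \operatorname{ind}(f+p,M,x)\le\operatorname{ind}(f,M^\varepsilon,x^\varepsilon).$$

*One $\bar\varepsilon$ serves for all $f$ in a family which is compact with respect to $C^2$-convergence on compact sets.*

**Theorem 3.5** *Let $f\in C^2(\mathbb R^n,\mathbb R)$. Every nondegenerate KKT point $\bar x$ of $f$ on $M$ has a neighborhood which, for small $\varepsilon$, contains exactly one KKT point of $f$ on $M^\varepsilon$. This point is nondegenerate, has the Morse index of $\bar x$, and tends to $\bar x$. If all KKT points on $M$ are nondegenerate, then $M^\varepsilon$ carries no further KKT points for small $\varepsilon$.*

These theorems rest on the following result about functions.

**Theorem 3.6** *Let $u\in C^1(\mathbb R^n,\mathbb R)$ have a Lipschitz gradient, and let $Z$ be a null set outside of which $\nabla u$ is differentiable. Let $K$ be compact and $\delta>0$. Then there is $v\in C^\infty(\mathbb R^n,\mathbb R)$ such that*

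*(a) $\|v-u\|_{1,K}\le\delta$;*

*(b) for every $x\in K$ there is $x'\in B(x,\delta)\setminus Z$ with*

$$D^2v(x)\preceq D^2u(x')+\delta I;$$

*(c) $\|D^2v(x)-D^2u(x)\|\le\delta$ for every $x\in K$ such that $u$ is $C^2$ on $B(x,\delta)$.*

Since no convex hull appears in (b), the theorem applies to nonconvex Hessian conditions.

**Corollary 3.7** *Let $\mathcal U$ be any set of symmetric matrices such that $A\in\mathcal U$ and $A'\preceq A$ imply $A'\in\mathcal U$. Let $u:\mathbb R^n\to\mathbb R$ be weakly convex, that is, $u+C\|\cdot\|^2$ is convex for some $C$. Suppose that $D^2q(x)\in\mathcal U$ whenever $q$ is $C^2$ and $u-q$ has a local minimum at $x$. Then, on every compact set $K$, $u$ is a uniform limit of smooth functions $v$ with $D^2v(x)\in\mathcal U$ for all $x\in K$.*

After a change of sign, the examples in [3] show that "weakly convex" cannot be replaced by "Lipschitz". Nor can Theorem 3.6(b) be made two-sided.

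**Proposition 3.8** *There are $\delta>0$ and a function $u$ on $\mathbb R^5$, with Lipschitz gradient and smooth outside $0$, for which no $v\in C^2(\mathbb R^5,\mathbb R)$ has the following property: for each $x$ with $\|x\|\le1$ there are $x',x''\in B(x,\delta)\setminus\{0\}$ with*

$$D^2u(x'')-\delta I\preceq D^2v(x)\preceq D^2u(x')+\delta I .$$

The results about functions are proved in Sects. 3.2 and 3.3, and Theorems 3.3–3.5 in Sects. 3.4 and 3.5.

### 3.2 A partition of unity with concave seams

**Lemma 3.9** *For every $\delta\in(0,1)$ there are a smooth function $\chi\ge0$ with support in $(-1,1)^n$ and a smooth $\mathbb Z^n$-periodic function $\omega$ such that*

*(a) $\sum_{j\in\mathbb Z^n}\chi(x-j)=1$ and $D^2\omega(x)\preceq\delta I$ for all $x$;*

*(b) $D^2\omega(x)\preceq-2I$ whenever none of the numbers $\chi(x-j)$ equals $1$.*

We call the points in (b) *seam points*.

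*Proof* Put $\delta'=\delta/(2n)$.

*Step 1: One variable.* We construct smooth functions $\psi(s,z)\in[0,1]$ and $\beta(s,z)$ on $\mathbb R^2$, with period $1$ in $z$, such that

- $\psi=\beta=0$ for $s\le1/8$, while $\psi=1$ and $\beta=0$ for $s\ge7/8$;
- $\beta_{zz}\le\delta'$ everywhere, and $\beta_{zz}\le-3$ where $0<\psi<1$.

Choose smooth functions $H,\rho:\mathbb R\to[0,1]$ with $H=0$ on $(-\infty,-1]$, $H=1$ on $[1,\infty)$, $\rho=1$ on $[-1,1]$, and $\rho=0$ outside $[-2,2]$. For $0<\kappa<1/16$ let

$$q(s,z)=\frac{s-\frac12-\frac14\cos2\pi z}{\kappa},\qquad \mu(s)=\int_0^1\rho(q(s,z))\,dz .$$

As $\kappa\to0$, $\mu$ tends to zero uniformly. Fix $\kappa$ with $4\mu\le\delta'$. Put $\psi=H\circ q$, and let $\beta(s,\cdot)$ be the periodic solution with mean zero of

$$\beta_{zz}=4\big(\mu(s)-\rho(q(s,z))\big).$$

These functions have the required properties.

*Step 2: Iteration.* For positive integers $m_1,\dots,m_n$ define

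$$s_0(x)=x_1,\qquad s_k(x)=\psi(s_{k-1}(x),m_kx_k),\qquad \omega_0(x)=\sum_{k=1}^n m_k^{-2}\beta(s_{k-1}(x),m_kx_k).$$

These functions have period $1$ in $x_2,\dots,x_n$ and bounded first and second derivatives. We have $s_n=0$ for $x_1\le1/8$ and $s_n=1$ for $x_1\ge7/8$. In both regions $\omega_0=0$.

The Hessian of the $k$-th term of $\omega_0$ is

$$\beta_{zz}(s_{k-1}(x),m_kx_k)\,e_ke_k^\top+O(1/m_k),$$

where the constant may depend on $m_1,\dots,m_{k-1}$, but not on $m_k$ or $x$. Choose the $m_k$ successively so large that the sum of the error terms has norm at most $\delta'$. Then $D^2\omega_0\preceq2\delta'I$ everywhere.

If $0<s_n(x)<1$, then $0<s_k(x)<1$ for all $k$, by backward induction. So all $n$ coefficients $\beta_{zz}$ are at most $-3$, and $D^2\omega_0(x)\preceq(-3+\delta')I$.

*Step 3: The partition.* Put

$$\chi^1(x)=s_n(x+e_1)-s_n(x),\qquad \omega^1(x)=\sum_{k\in\mathbb Z}\omega_0(x-ke_1).$$

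The function $\chi^1$ is nonnegative and vanishes for $|x_1|\ge7/8$. Its translates by $\mathbb Ze_1$ sum to one. We have $D^2\omega^1\preceq2\delta'I$ everywhere, and $D^2\omega^1\preceq(-3+\delta')I$ where none of these translates equals $1$.

Define $\chi^i,\omega^i$ by interchanging $x_1$ and $x_i$, and set $\chi=\prod_i\chi^i$ and $\omega=\sum_i\omega^i$. By periodicity $\chi(x-j)=\prod_i\chi^i(x-j_ie_i)$, and (a) follows. At a seam point there is an $i$ for which no translate of $\chi^i$ equals $1$. Hence $D^2\omega\preceq(-3+2n\delta')I\preceq-2I$. □

For the rest of this subsection and in Lemma 3.12, fix $\delta\in(0,1)$ and the corresponding $\chi,\omega$. Let $u,Z$ be as in Theorem 3.6, with $\nabla u$ Lipschitz with constant $1$. Thus $-I\preceq D^2u\preceq I$ outside $Z$.

Given $\alpha\ge0$ and a matrix function $P\succeq0$, we call a smooth function $v$ *$(\alpha,P)$-dominated* at $x$ if

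$$D^2v(x)\preceq D^2u(x')+\alpha I+P(x)\qquad\text{for some } x'\in B(x,\delta)\setminus Z.$$

For any smooth partition of unity $(\chi_j)$, the derivatives of the $\chi_j$ sum to zero. Therefore

$$D^2\Big(\sum_j\chi_jv_j\Big)=\sum_j\chi_jD^2v_j+R,\tag{3.1}$$

where

$$R=\sum_j\Big[(v_j-u)D^2\chi_j+\nabla\chi_j\nabla(v_j-u)^\top+\nabla(v_j-u)\nabla\chi_j^\top\Big].$$

The cubes of mesh $h\in(0,1]$ are $\Gamma_j=h(j+[-1,1]^n)$, $j\in\mathbb Z^n$.

**Lemma 3.10** *There are $\theta\in(0,1]$ and $C$, depending only on $n$ and $\delta$, with the following property. Let $E$ be compact. For each cube $\Gamma_j$ meeting $E$, let $v_j$ be a smooth function which on $\Gamma_j\cap E$ is $(\alpha,P)$-dominated and satisfies*

$$|v_j-u|\le\theta h^2,\qquad\|\nabla v_j-\nabla u\|\le\theta h.\tag{3.2}$$

*Then some smooth $v$ with $\|v-u\|_{1,E}\le Ch$ is $(\alpha+2\delta,P)$-dominated on $E$.*

*Proof* Put $\chi_j(x)=\chi(x/h-j)$ and

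$$v(x)=\sum_j\chi_j(x)v_j(x)+h^2\omega(x/h),$$

where the sum runs over the cubes meeting $E$. By (3.2), $\|v-u\|_{1,E}\le Ch$, and $\|R\|\le C\theta$ on $E$. Choose $\theta$ with $C\theta\le\delta$.

Let $x\in E$. If $\chi_j(x)=1$ for some $j$, then $D^2v(x)\preceq D^2v_j(x)+2\delta I$, which suffices. Otherwise $x/h$ is a seam point, and

$$D^2v(x)\preceq(1+\alpha)I+P(x)+\delta I-2I\preceq D^2u(x')+(\alpha+\delta)I+P(x)$$

for every $x'\notin Z$. □

### 3.3 One-sided approximation of Hessians

The next lemma supplies one direction of curvature on a set of small volume.

**Lemma 3.11** *Let $E$ be compact with $\operatorname{vol}E<\operatorname{vol}B(0,r)$. There is a smooth convex function $w$ on $\mathbb R^n$ with $w(0)=0$ and $\|\nabla w\|\le r$ such that $D^2w$ has an eigenvalue of at least $1$ at every point of $E$.*

*Proof* Choose a bounded open set $O\supset E$ with the volume of $B(0,r)$. By Brenier's theorem [1], the gradient of some convex function $w_0$ maps Lebesgue measure on $O$ to Lebesgue measure on $B(0,r)$. Replacing $w_0$ by the supremum of its affine minorants with slope at most $r$, we may assume that it is $r$-Lipschitz on $\mathbb R^n$.

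By McCann's change of variables theorem [14], the almost everywhere defined Hessian satisfies $\det D^2w_0=1$ almost everywhere in $O$. Its trace is therefore at least $n$. The singular part of the distributional Hessian of a convex function is nonnegative, so $\Delta w_0\ge n$ in $O$ as a distribution. For small $\sigma$, the function $w=\eta_\sigma*w_0$ thus satisfies $\Delta w\ge n$ on $E$. It remains to subtract a constant. □

We now show that the theorem in dimension $n-1$ gives the theorem in dimension $n$, except for an error in one prescribed direction. It is essential that this error stays bounded as the approximation improves.

**Lemma 3.12** *Let $n\ge2$, and suppose that parts (a) and (b) of Theorem 3.6 hold in dimension $n-1$. There is a constant $\Lambda$, depending only on $n$ and $\delta$, such that the following holds for every compact set $E$ and every $\sigma>0$.*

*(a) For every unit vector $e$, some smooth $v$ with $\|v-u\|_{1,E}\le\sigma$ is $(4\delta,\Lambda ee^\top)$-dominated on $E$.*

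*(b) Let $w$ be smooth and convex, and let $D^2w$ have an eigenvalue of at least $1$ at every point of $E$. Then some smooth $v$ with $\|v-u\|_{1,E}\le\sigma$ is $(7\delta,\Lambda D^2w)$-dominated on $E$.*

*Proof* (a) Use orthonormal coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ with $e=e_1$. We work with flat boxes of half-width $\ell$ and half-thickness $a=\kappa\ell$. The ratio $\kappa\in(0,1)$ will be fixed first, and then $\ell$ will be taken small, in particular so that $2a<\delta$. Constants $C$ depend only on $n$ and $\delta$.

By Fubini's theorem we may translate the coordinate $t$ so that each hyperplane $t=ia$, $i\in\mathbb Z$, meets $Z$ in a set of $(n-1)$-dimensional measure zero. Apply the hypothesis to $u(ia,\cdot)$, with this null set, with tolerance $a^2$, and on a sufficiently large compact ball. Call the resulting function $V_i$.

For $j=(i,j')\in\mathbb Z\times\mathbb Z^{n-1}$ put $x_j=(ia,\ell j')$ and

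$$v_j(t,y)=V_i(y)+(t-ia)\,\partial_tu(x_j),\qquad \chi_j(t,y)=\chi(t/a-i,\ y/\ell-j').$$

We use those $j$ for which the box $x_j+[-a,a]\times[-\ell,\ell]^{n-1}$ meets $E$. Since $\nabla u$ is $1$-Lipschitz, we have on this box

$$|v_j-u|\le Ca\ell,\qquad\|\nabla_y(v_j-u)\|\le Ca,\qquad|\partial_t(v_j-u)|\le C\ell .\tag{3.3}$$

Define

$$v=\sum_j\chi_jv_j+\ell^2\omega(t/a,y/\ell).$$

Each $t$-derivative of $\chi_j$ contributes a factor $1/a$, and each $y$-derivative a factor $1/\ell$. By (3.3), $\|v-u\|_{1,E}\le C\ell/\kappa$, and on $E$ the blocks of $R$ in (3.1) satisfy

$$\|R_{yy}\|\le C\kappa,\qquad\|R_{ty}\|\le C,\qquad|R_{tt}|\le C/\kappa .$$

Fix $\kappa$ with $C\kappa\le\delta$. Then take $\ell$ so small that $C\ell/\kappa\le\sigma$.

We claim that for each $x=(t,y)\in E$ there is $x'\in B(x,\delta)\setminus Z$ with

$$D^2_yv(x)\preceq D^2_yu(x')+3\delta I.\tag{3.4}$$

If $\chi_j(x)=1$ for some $j=(i,j')$, then $D^2_yv(x)\preceq D^2V_i(y)+2\delta I$. The choice of $V_i$ gives (3.4) with a point $x'=(ia,y')$ at distance at most $a+a^2$ from $x$. Otherwise $(t/a,y/\ell)$ is a seam point. Then $D^2_yv(x)\preceq(1+\delta)I+\delta I-2I$, and any $x'\in B(x,\delta)\setminus Z$ will do.

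The $tt$- and $ty$-blocks of $D^2v_j$ vanish. Those of the term containing $\omega$ are bounded by $C/\kappa^2$. Hence the corresponding blocks of $A=D^2v(x)-D^2u(x')$ are bounded by a constant $C_1$ which depends only on $n$ and $\delta$. For $\xi=(s,\zeta)$ we obtain

$$\xi^\top A\xi\le C_1s^2+2C_1|s|\,\|\zeta\|+3\delta\|\zeta\|^2\le(C_1+C_1^2/\delta)s^2+4\delta\|\zeta\|^2 .$$

This proves (a) with $\Lambda=C_1+C_1^2/\delta$.

(b) For each cube $\Gamma_j$ meeting $E$, choose a point of $\Gamma_j\cap E$ and a unit eigenvector $e^j$ for the largest eigenvalue of $D^2w$ at that point. For small mesh $h$, convexity of $w$ and continuity of $D^2w$ give

$$\Lambda e^j(e^j)^\top\preceq\Lambda D^2w+\delta I\quad\text{on }\Gamma_j .$$

Part (a), with tolerance $\theta h^2$, yields functions $v_j$ which satisfy (3.2) and are $(5\delta,\Lambda D^2w)$-dominated on $\Gamma_j$. For small $h$, Lemma 3.10 gives the assertion. □

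*Proof of Theorem 3.6* We prove (a) and (b) by induction on $n$. For $n=1$ a mollification suffices, since an average of values of $u''$ is at most one of these values.

Let $n\ge2$. By scaling we may assume that $\nabla u$ is $1$-Lipschitz and $\delta<1$. It is enough to prove (b) with $9\delta I$ in place of $\delta I$. Let $\theta$ and $\Lambda$ be as in Lemmas 3.10 and 3.12, and consider meshes $h$ with $2\sqrt n\,h<\delta$.

Call a cube $\Gamma_j$ *good* if the second order Taylor polynomial of $u$ at some point of $\Gamma_j\setminus Z$ satisfies (3.2) on $\Gamma_j$. Let $E_h$ be the union of the cubes which meet $K$ and are not good. At each $x\notin Z$ the gradient is differentiable, so all cubes containing $x$ are good once $h$ is small. The sets $E_h$ lie in a fixed bounded set. By dominated convergence,

$$\operatorname{vol}E_h\to0\qquad(h\to0).$$

Lemma 3.11 therefore gives convex functions $w_h$ for the sets $E_h$ with $\|w_h\|_{1,K}\to0$. By Lemma 3.12(b), some smooth $\bar v$ with $\|\bar v-u\|_{1,E_h}\le\theta h^2$ is $(7\delta,\Lambda D^2w_h)$-dominated on $E_h$.

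On a good cube let $v_j$ be the Taylor polynomial, and on the other cubes let $v_j=\bar v$. Each $v_j$ satisfies (3.2) and is $(7\delta,\Lambda D^2w_h)$-dominated on its cube. For the good cubes this uses $D^2w_h\succeq0$. Lemma 3.10 gives a smooth $\tilde v$ with $\|\tilde v-u\|_{1,K}\le Ch$ which is $(9\delta,\Lambda D^2w_h)$-dominated on $K$. Then

$$v=\tilde v-\Lambda w_h$$

is $(9\delta,0)$-dominated on $K$. As $\Lambda$ does not depend on $h$, we have $\|v-u\|_{1,K}\le\delta$ for small $h$. This completes the induction.

To obtain (c) as well, let $O$ be the largest open set on which $u$ is $C^2$. The set $K_0=\{x\in K\mid B(x,\delta)\subset O\}$ is compact. Choose a smooth function $\zeta$ with values in $[0,1]$ and compact support in $O$ which equals $1$ near $K_0$. Let $v_\sigma$ satisfy (a) and (b) with tolerance $\sigma$, and put

$$v=\zeta\,(\eta_\sigma*u)+(1-\zeta)\,v_\sigma .$$

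As $\sigma\to0$, both $\eta_\sigma*u$ and $v_\sigma$ tend to $u$ in $\|\cdot\|_{1,K}$. Uniformly on $K\cap\operatorname{supp}\zeta$, continuity of $D^2u$ gives

$$D^2(\eta_\sigma*u)=D^2u+o(1),\qquad D^2v_\sigma\preceq D^2u+o(1)I .$$

Hence $D^2v\preceq D^2u+o(1)I$ there, and (b) holds with any $x'\notin Z$ sufficiently close to $x$. Outside $\operatorname{supp}\zeta$ we have $v=v_\sigma$, and near $K_0$ we have $v=\eta_\sigma*u$. So (a)–(c) hold for small $\sigma$. □

*Proof of Corollary 3.7* For small $\lambda>0$, the Moreau envelope

$$u_\lambda(x)=\min_y\Big(u(y)+\frac{\|x-y\|^2}{2\lambda}\Big)$$

has a Lipschitz gradient, and $u_\lambda\to u$ uniformly on compact sets as $\lambda\to0$ (cf. [18]). If $y$ attains the minimum for $x'$, then

$$u(y+\xi)-u(y)\ge u_\lambda(x'+\xi)-u_\lambda(x')\quad\text{for all }\xi.$$

Hence $D^2u_\lambda(x')-\delta I\in\mathcal U$ for every $\delta>0$, wherever this Hessian exists. Apply Theorem 3.6 to $u_\lambda$. The Hessian of $v-\delta\|\cdot\|^2$ then lies in $\mathcal U$ on $K$. Now let $\delta$ and $\lambda$ tend to zero. □

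*Proof of Proposition 3.8* Let $P$ be Cartan's isoparametric cubic form on $\mathbb R^5$. It satisfies $\|\nabla P\|^2=9\|x\|^4$ and $\Delta P=0$. Put $u=P/\|x\|$. By Nadirashvili, Tkachev and Vlăduţ [15, Proposition 4.1], there is $C>0$ such that every difference $A$ of two Hessians of $u$ satisfies $\lambda_{\max}(A)\le-C\lambda_{\min}(A)$.

Suppose that $v$ has the stated property. Then $D^2u(x')-D^2u(x'')\succeq-2\delta I$, and consequently

$$\|D^2v(x)-D^2u(x'')\|\le(2C+1)\delta.\tag{3.5}$$

Define a linear map $\Phi$ from matrices to $\mathbb R^5$ by $\Phi(A)_k=\sum_{i,j}A_{ij}\,\partial_i\partial_j\partial_kP$. For $\|x\|=1$ we have

$$D^2u=D^2P-\nabla P\,x^\top-x\,\nabla P^\top-PI+3P\,xx^\top .$$

Taking the Laplacian of $\|\nabla P\|^2=9\|x\|^4$ gives $\sum_{i,j}(\partial_i\partial_jP)^2=126\|x\|^2$. Differentiation of these identities and homogeneity yield, on the unit sphere,

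$$\Phi(D^2P)=126x,\qquad\Phi(\nabla P\,x^\top)=18x,\qquad\Phi(I)=0,\qquad\Phi(xx^\top)=2\nabla P .$$

Thus $x^\top\Phi(D^2u(x))=90+18P(x)^2\ge90$ for $\|x\|=1$.

The Hessian of $u$ is homogeneous of degree zero. For small $\delta$, (3.5) therefore shows that the continuous field $\Phi(D^2v)$ has no zero in the closed unit ball and points outward on its boundary. This contradicts Brouwer's theorem. □

### 3.4 Construction of $M^\varepsilon$ and homeomorphy with $M$

Let $S_\varepsilon=\{\varepsilon/2\le d\le2\varepsilon\}$. Multiply $d$ by a smooth function which equals $1$ on $\{\varepsilon/4\le d\le3\varepsilon\}$ and has compact support in $\{0<d<r_0/2\}$. By Lemma 2.1(c), the product has a Lipschitz gradient. Theorem 3.6 with $K=S_\varepsilon$ and $\delta=\varepsilon^3$ gives a smooth $v_\varepsilon$ such that, for all $z\in S_\varepsilon$,

$$|v_\varepsilon(z)-d(z)|+\|\nabla v_\varepsilon(z)-\nabla d(z)\|\le\varepsilon^3,\tag{3.6}$$

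$$D^2v_\varepsilon(z)\preceq D^2d(z')+\varepsilon^3I\quad\text{for some } z'\in B(z,\varepsilon^3),\tag{3.7}$$

$$\|D^2v_\varepsilon(z)-D^2d(z)\|\le\varepsilon^3\quad\text{if $d$ is $C^2$ on } B(z,\varepsilon^3).\tag{3.8}$$

Choose a smooth, odd, nondecreasing function $\vartheta$ which is the identity near $0$ and constant on $[\varepsilon/4,\infty)$. The function $\vartheta(\varepsilon-v_\varepsilon)$ on $S_\varepsilon$ extends by its two constant values to a smooth function $F^\varepsilon$ on $\mathbb R^n$. The set $\widehat M^\varepsilon=\{F^\varepsilon\ge0\}$ satisfies $M\subset\widehat M^\varepsilon\subset\{d<2\varepsilon\}$. Near its boundary, $F^\varepsilon=\varepsilon-v_\varepsilon$.

Let $\varphi_t$ be the flow of the field $X$ from Lemma 2.1. We define

$$G^\varepsilon=F^\varepsilon\circ\varphi_{-3\varepsilon},\qquad\text{so that}\qquad M^\varepsilon=\varphi_{3\varepsilon}(\widehat M^\varepsilon).$$

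*Proof of Theorem 3.3* We use a flow argument as in [11,13]. By Lemma 2.1, $\nabla d^\top X\le-1$ wherever $d$ is positive and sufficiently small. By (3.6), $\nabla v_\varepsilon^\top X<0$ on $S_\varepsilon$ for small $\varepsilon$. In particular, $0$ is a regular value of $F^\varepsilon$ and of $G^\varepsilon$.

Along an orbit of $X$, the function $F^\varepsilon$ changes from negative to positive at each of its zeros. By Lemma 2.1(a), the same is true of $G$. So every orbit meets each of $\partial\widehat M^\varepsilon$ and $\partial M$ at most once. An orbit starting in $\widehat M^\varepsilon\setminus M$ reaches $\partial M$ within time $2\varepsilon$. Hence $M^\varepsilon$ lies in the interior of $M$. The Hausdorff estimate holds because $\varphi_{3\varepsilon}$ moves points by $O(\varepsilon)$.

The orbit through $x\in\partial M$ meets $\partial\widehat M^\varepsilon$ at a time $-\tau(x)\in[-2\varepsilon,0)$. The function $\tau$ is continuous by the implicit function theorem. The set $\widehat M^\varepsilon$ is the union of $\varphi_1(M)$ and the disjoint arcs $\{\varphi_t(x)\mid-\tau(x)\le t\le1\}$, $x\in\partial M$. Map each parameter interval affinely and increasingly onto $[0,1]$, and leave $\varphi_1(M)$ fixed. This gives a continuous bijection from the compact set $\widehat M^\varepsilon$ onto $M$, hence a homeomorphism. □

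### 3.5 KKT points and their indices

The map $\varphi_{3\varepsilon}$ carries the KKT points of $f\circ\varphi_{3\varepsilon}$ on $\widehat M^\varepsilon$ to those of $f$ on $M^\varepsilon$. It preserves the multiplier and the inertia of the Hessian of the Lagrangian on the tangent space. It also converges to the identity with all derivatives. We may therefore work on $\widehat M^\varepsilon$.

*Proof of Theorem 3.4* Consider a sequence $\varepsilon\to0$, functions $f_\varepsilon\to f$ in $C^2$ on compact sets, and KKT points $x^\varepsilon$ of $f_\varepsilon$ on $M^\varepsilon$. It suffices to find $x$ and $p$ with the index inequality such that $\|x-x^\varepsilon\|\to0$ and $p\to0$.

Put $\tilde f=f_\varepsilon\circ\varphi_{3\varepsilon}$, $z=\varphi_{-3\varepsilon}(x^\varepsilon)$ and $k=\operatorname{ind}(f_\varepsilon,M^\varepsilon,x^\varepsilon)$. By the second order necessary condition, the Hessian of the Lagrangian at $z$ is positive semidefinite on a subspace $W_0$ of codimension at most $k$ in the tangent space.

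We shall find $x\in M$, a vector $c$ and a symmetric matrix $H$ with

$$x-z\to0,\qquad c-\nabla\tilde f(z)\to0,\qquad H-D^2\tilde f(z)\to0,\tag{3.9}$$

such that $x$ is a KKT point on $M$ of index at most $k$ for every $C^2$ function with gradient $c$ and Hessian $H$ at $x$. The quadratic polynomial $p$ determined by

$$p(x)=0,\qquad\nabla p(x)=c-\nabla f_\varepsilon(x),\qquad D^2p=H-D^2f_\varepsilon(x)$$

then tends to zero and has the required property.

*Case 1: $F^\varepsilon(z)>0$.* Here $\nabla\tilde f(z)=0$. Take $x=\pi(z)$, $c=0$ and $H=D^2\tilde f(z)+\varepsilon I$. Then $H$ is positive definite on $W_0$. So $H+Q$ is positive definite for some $Q\succeq0$ of rank at most $k$, as required.

*Case 2: $F^\varepsilon(z)=0$.* Here $\nabla\tilde f(z)=-\lambda\nabla v_\varepsilon(z)$ with $\lambda\ge0$, and $\lambda$ is bounded by (3.6). The Hessian of the Lagrangian is $D^2\tilde f(z)+\lambda D^2v_\varepsilon(z)$. Take $z'$ from (3.7) and put

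$$x=\pi(z'),\qquad\nu=\nabla d(z')\in N(x),\qquad S=D^2d(z').$$

By Lemma 2.1(c) and (3.6), $\|S\|=O(1/\varepsilon)$ and $\|\nu-\nabla v_\varepsilon(z)\|=O(\varepsilon^2)$.

The orthogonal projection onto $\nu^\perp$ moves the unit vectors of $W_0$ by $O(\varepsilon^2)$. It therefore maps $W_0$ onto a subspace $W$ of codimension at most $k$ in $\nu^\perp$. By (3.7),

$$\xi^\top\big(D^2\tilde f(z)+\lambda S\big)\xi\ge-O(\varepsilon)\|\xi\|^2\qquad\text{for }\xi\in W .$$

Set

$$\lambda'=\lambda+\varepsilon^2,\qquad c=-\lambda'\nu,\qquad H=D^2\tilde f(z)+\sqrt\varepsilon\,I .$$

Then (3.9) holds and $-c\in N(x)$. For small $\varepsilon$, the matrix $H+\lambda'(S-\varepsilon I)$ is positive definite on $W$. Choose $Q\succeq0$ of rank at most $k$ such that $H+Q+\lambda'(S-\varepsilon I)$ is positive definite on $\nu^\perp$.

If $x+\xi\in M$, then $d(z'+\xi)\le\|z'-x\|=d(z')$. The second order expansion of $d$ at $z'$ shows that all sufficiently small $\xi$ with $x+\xi\in M$ satisfy

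$$\nu^\top\xi+\tfrac12\xi^\top(S-\varepsilon I)\xi\le0.\tag{3.10}$$

A function with gradient $c$ and Hessian $H+Q$ at $x$ satisfies the second order sufficient condition for the single constraint (3.10), with multiplier $\lambda'>0$. So $x$ is a local minimizer subject to (3.10), and hence also on $M$. Thus the index is at most $k$. □

Since the graph of $N$ is closed, Theorem 3.4 also shows that KKT points of $f$ on $M^\varepsilon$ can accumulate, as $\varepsilon\to0$, only at KKT points of $f$ on $M$.

*Proof of Theorem 3.5* Nondegenerate KKT points are isolated. Let $U$ be a closed ball around $\bar x$ which contains no other KKT point on $M$. By the preceding remark, KKT points on $M^\varepsilon$ which lie in $U$ tend to $\bar x$. The same remark and compactness reduce the last assertion of the theorem to the local one.

If $\bar x$ is an interior point of $M$, a fixed neighborhood of it lies in the interior of $M^\varepsilon$ for small $\varepsilon$, and the assertion is clear. So let $\bar x\in\partial M$, and write $\nabla f(\bar x)=-\bar\lambda\bar\nu$ with $\bar\lambda>0$ and $\|\bar\nu\|=1$.

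*Step 1: The distance function.* Near $\bar x$, the set $\Sigma=\{G_i=0,\ i\in J\}$ is a $C^2$ manifold. The gradients $\nabla G_i(\bar x)$ are independent and all $\bar\mu_i$ are positive. Hence, near $(\bar x,\bar\nu)$, the set

$$\{(x,\nu)\mid x\in M,\ \nu\in N(x),\ \|\nu\|=1\}$$

coincides with the unit normal bundle of $\Sigma$, a $C^1$ manifold of dimension $n-1$. Let $\mathcal V$ be a small open neighborhood of $(\bar x,\bar\nu)$ in it. For small $r>0$ consider the open set

$$O=\{z\mid0<d(z)<r,\ (\pi(z),\nabla d(z))\in\mathcal V\}.$$

On $O$, the map $\pi$ is the nearest point projection onto $\Sigma$, which is $C^1$. So $d$ is $C^2$ on $O$.

Differentiating $\nabla d(x+t\nu)=\nu$ shows that the restriction of $D^2d(x+t\nu)$ to $\nu^\perp$ is block diagonal, with blocks

$$A(I+tA)^{-1}\ \text{ on }T_x\Sigma,\qquad t^{-1}I\ \text{ on }(T_x\Sigma)^\perp\cap\nu^\perp.\tag{3.11}$$

Here $A=A(x,\nu)$ is the shape operator of $\Sigma$. It is continuous, and $\bar\lambda A(\bar x,\bar\nu)$ is the restriction of $-\sum_i\bar\mu_iD^2G_i(\bar x)$ to $T_{\bar x}\Sigma$.

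*Step 2: Existence and uniqueness.* Put $\tilde f=f\circ\varphi_{3\varepsilon}$. Let $(x,\nu,\tau,\lambda)$ range over a small compact neighborhood of $(\bar x,\bar\nu,1,\bar\lambda)$ in $\mathcal V\times\mathbb R^2$. With $z=x+\varepsilon\tau\nu$, define

$$\Psi_\varepsilon(x,\nu,\tau,\lambda)=\big(\nabla\tilde f(z)+\lambda\nabla v_\varepsilon(z),\ v_\varepsilon(z)/\varepsilon-1\big).$$

The zeros of $\Psi_\varepsilon$ give KKT points on $\widehat M^\varepsilon$. Conversely, KKT points $z\to\bar x$ eventually lie on $\partial\widehat M^\varepsilon$, because $\nabla f(\bar x)\ne0$. By (3.6) they satisfy $(\pi(z),\nabla d(z),d(z)/\varepsilon,\lambda)\to(\bar x,\bar\nu,1,\bar\lambda)$. So they arise from zeros of $\Psi_\varepsilon$.

On $B(z,\varepsilon^3)$ the map $(\pi,\nabla d)$ varies by $O(\varepsilon^2)$. This ball therefore lies in $O$ for small $\varepsilon$. By (3.6) and (3.8), $\Psi_\varepsilon$ converges in $C^1$ to

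$$\Psi_0(x,\nu,\tau,\lambda)=(\nabla f(x)+\lambda\nu,\ \tau-1).$$

Replace $(x,\nu,\lambda)$ by the coordinates $(x,\mu)\in\Sigma\times\mathbb R^J$ with $\lambda\nu=-\sum_i\mu_i\nabla G_i(x)$. The first component of $\Psi_0$ becomes $\nabla f(x)-\sum_i\mu_i\nabla G_i(x)$. Its derivative at $(\bar x,\bar\mu)$ is invertible by nondegeneracy. Hence, for small $\varepsilon$, $\Psi_\varepsilon$ has exactly one zero in a fixed neighborhood of $(\bar x,\bar\nu,1,\bar\lambda)$. This zero converges to that point, so its multiplier is positive.

*Step 3: The index.* By (3.6) and (3.8), the Hessian of the Lagrangian on the tangent space is represented, up to $o(1)$, by the restriction of $D^2\tilde f(z)+\lambda D^2d(z)$ to $\nu^\perp$. By (3.11), its block on $T_x\Sigma$ tends to the nonsingular matrix which defines the Morse index of $\bar x$. The complementary block is $\lambda(\varepsilon\tau)^{-1}I+O(1)$, and the off-diagonal blocks are bounded. Taking the Schur complement shows that, for small $\varepsilon$, the matrix is nonsingular and its number of negative eigenvalues is the Morse index of $\bar x$. □

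## 4 A feasible min–max digraph

The min–max digraph describes whether all local minimizers can be reached by alternating ascent and descent. We recall it from [10,11] for a set $\{F\ge0\}$ with one smooth regular constraint.

A Riemannian metric on $\mathbb R^n$ induces a metric on the manifold $\{(x,s)\mid F(x)=s^2/2\}$. The gradient flows of $f$ and $-f$ on this manifold project to an ascent flow and a descent flow on $\{F\ge0\}$. The nodes of the digraph are the local minimizers and maximizers, each with a small neighborhood. An arc leads from a minimizer to a maximizer if the ascent flow joins their neighborhoods. Arcs in the other direction are defined by the descent flow.

**Theorem 4.1** ([10], see also [11, Theorem 4.5]) *Let $f$ and $F$ be smooth, let $0$ be a regular value of $F$, and let $\{F\ge0\}$ be nonempty, compact and connected. If all KKT points of $f$ and $-f$ on this set are nondegenerate, then the min–max digraph is strongly connected for generic metrics.*

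As Jongen and Stein point out at the end of [11], the mollified set need not lie in $M$, so its flows may be infeasible for $SIP$. By Example 2.3, its digraph may also have nodes which correspond to no local extremum of any nearby objective. The sets $M^\varepsilon$ avoid both problems.

**Theorem 4.2** *Let Assumptions 3.1 and 3.2 hold, let $M$ be connected, let $f$ be smooth, and let $\delta>0$. For all small $\varepsilon$ and almost all $c\in B(0,\varepsilon)$, the min–max digraph of $f+c^\top x$ on $M^\varepsilon$ has the following properties.*

*(a) It is strongly connected for generic metrics, and all trajectories lie in the interior of $M$.*

*(b) Each of its minimizers (maximizers) lies within $\delta$ of a local minimizer (maximizer) on $M$ of $f+p$, where $p$ is a $\delta$-perturbation which may depend on the node.*

*If all KKT points of $f$ and $-f$ on $M$ are nondegenerate, one may take $c=0$. The nodes then correspond bijectively to the local minimizers and maximizers of $f$ on $M$, and converge to them.*

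*Proof* By Sard's theorem, almost every $c$ is a regular value of $-\nabla f$ and of the map $(x,\lambda)\mapsto\lambda\nabla G^\varepsilon(x)-\nabla f(x)$ on $\partial M^\varepsilon\times\mathbb R$. Almost every $c$ also lies outside the null set $-\nabla f(\partial M^\varepsilon)$. For such $c$, all KKT points of $\pm(f+c^\top x)$ on $M^\varepsilon$ are nondegenerate. Part (a) now follows from Theorems 3.3 and 4.1.

For (b), apply Theorem 3.4 with tolerance $\delta/2$ to the compact family $\pm(f+c^\top x)$, $\|c\|\le1$, at points of index zero. For $\varepsilon\le\delta/2$, the term $c^\top x$ can be absorbed into $p$. The last assertion follows from Theorem 3.5, applied to $f$ and $-f$. □
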